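\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\tr{{\rm tr}}
\def\vec{{\rm vec}}
\def\var{{\rm var}}
\def\op{{\rm op}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A\arabic{lem}}

\begin{document}

\title{The power envelope for low-rank effects\\ in matrix-covariate regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank models for a matrix-covariate are used in the hope of gaining power over the variance component test. We determine exactly how much can be gained. For normal and logistic regression with a general fixed design, we derive the asymptotic power of the best test against a random effect of rank $r$, and construct statistics that attain it. The answer depends on the Kronecker singular values of the information matrix and on the eigenvalues of its partial transpose. The variance component test is optimal exactly when the largest Kronecker singular value tends to zero, and the best power tends to one exactly when this value reaches $r$. The design may be correlated, non-separable and singular, provided that no single direction carries a fixed share of the information. For the normal model, we also find the detection threshold without this proviso, and the sharp worst-case efficiency of the variance component test.
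\end{abstract}

\section{Introduction}

An EEG recording is a matrix of voltages indexed by time and electrode. The interactions between two sets of markers $G$ and $E$ form the matrix $GE^T$. To relate such a covariate $M_i\in\mathbb R^{p\times q}$ to a response $Y_i$, given confounders $Z_i$, one fits the normal or logistic model
\begin{equation}\label{model}
g\{E(Y_i\mid Z_i,M_i)\}=\gamma+\xi^TZ_i+\langle M_i,\eta\rangle,\qquad i=1,\dots,n,
\end{equation}
and tests $H_0:\eta=0$. The variance component test (Lin, 1997), known in genetics as GESAT (Lin \emph{et al.}, 2013), ignores that $\eta$ is a matrix. Hung and Jou (2016) argue that a rank-$r$ model, which has $(p+q-r)r$ parameters in place of $pq$, should give more power. In their simulations neither approach wins throughout, and they recommend multiplying the two statistics. Two questions remain:
\begin{enumerate}
\item[(Q1)] For a given design, what is the largest possible power against a rank-$r$ effect, and which test attains it?
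\item[(Q2)] For which designs does it exceed the power of the variance component test, and by how much?
\end{enumerate}

Rates do not settle these questions. Carpentier and Nickl (2015) show that, when $M_i$ has independent Gaussian entries, the detection rate in Frobenius norm does not depend on the rank. Exact power is known when a low-rank matrix is observed directly in white noise, which corresponds to an orthonormal design (Onatski, Moreira, and Hallin, 2014; Banerjee and Ma, 2018; El Alaoui and Jordan, 2018). For symmetric signals in independent noise with unequal variances, which corresponds to diagonal information, thresholds are known for block variance profiles (Guionnet \emph{et al.}, 2022; Mergny, Ko, and Krzakala, 2024), and De and Kunisky (2025) prove lower bounds for general profiles. In regression, however, the information matrix is typically neither diagonal nor a Kronecker product, and it may be singular.

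We answer (Q1)--(Q2) for such designs. The best level-$\alpha$ power is $\Phi(\sqrt v-z_{1-\alpha})+o(1)$, where
\begin{equation}\label{v}
v=v_1+\frac{r^2}{2}\sum_j\{\psi(s_j/r)+\psi(t_j/r)\},\qquad \psi(x)=-\log(1-x^2)-x^2,
\end{equation}
and $\psi(x)=\infty$ for $|x|\ge1$. The term $v_1$ is what the variance component test achieves. The $s_j$ and $t_j$ are the spectra of two rearrangements of the information matrix, and can be computed before any response is observed.

Section~2 states the envelope and the detection threshold. Section~3 constructs the optimal test, Section~4 compares it with the variance component test, and Section~5 concludes. Proofs are in the Appendix.

\section{The Power Envelope for a Low-rank $\eta$}

\subsection{Model specification}

We condition on the covariates. The rank $r$ and the level $\alpha\in(0,1)$ are fixed, and everything else may depend on $n$. The alternative is
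\begin{equation}\label{alt}
H_1:\ \eta=\tau\zeta,\qquad \zeta=r^{-1/2}AB^T,\qquad A\in\mathbb R^{p\times r},\ B\in\mathbb R^{q\times r}.
\end{equation}
The entries $x$ of $A$ and $B$ are independent, have mean zero and variance one, and satisfy $Ee^{tx}\le e^{t^2/2}$ for all $t$. Normal entries and random signs are examples. The entries of $\eta$ are then uncorrelated with variance $\tau^2$, as in the mixed model behind GESAT, so the two alternatives have the same first two moments. Power always means power averaged over (\ref{alt}).

We treat three settings, each with a standardized response $y\in\mathbb R^N$ and standardized covariates $H_1,\dots,H_N$.
\begin{enumerate}
\item[(N1)] Normal errors with known variance $\sigma^2$. Let the columns of $O\in\mathbb R^{n\times N}$ be an orthonormal basis of the residual space of the intercept and the confounders. As usual, tests depend on $Y$ only through $O^TY$. Put $y=O^TY/\sigma$ and $H_i=(\tau/\sigma)\sum_jO_{ji}M_j$.
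\item[(N2)] As in (N1), but $\sigma$ is unknown, so the level must hold for every $\sigma$.
\item[(L)] Logistic regression with known null probabilities $\pi_i$, bounded away from $0$ and $1$. Put $N=n$, $\nu_i=\pi_i(1-\pi_i)$, $y_i=(Y_i-\pi_i)/\sqrt{\nu_i}$, $H_i=\tau\sqrt{\nu_i}M_i$, and $\kappa_i=(1-2\pi_i)/\sqrt{\nu_i}$.
\end{enumerate}
The \emph{power envelope} $\beta_n$ is the supremum of the power over all level-$\alpha$ tests.

\subsection{The Kronecker spectrum of the design}

Define the information matrix, the kernel matrix and their common norm by
\[
V=\sum_i\vec(H_i)\vec(H_i)^T,\qquad K=(\langle H_i,H_j\rangle)_{i,j\le N},\qquad \omega=\|V\|_F=\|K\|_F .
\]
The entry $V_{ab,a'b'}=\sum_iH_i(a,b)H_i(a',b')$ has four indices, which can be arranged into a matrix in several ways.
\begin{itemize}
\item With rows $(a,a')$ and columns $(b,b')$ we get a $p^2\times q^2$ matrix $R$. Its singular values $s_1\ge s_2\ge\cdots$ are the \emph{Kronecker singular values} of $V$. In particular, $s_1$ is the Frobenius norm of the Kronecker product nearest to $V$ (Van Loan and Pitsianis, 1993).
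\item With rows $(a,b')$ and columns $(a',b)$ we get a symmetric matrix $\widetilde V$, the partial transpose of $V$. Its eigenvalues are denoted by $t_j$.
\item With $a$ alone, or $b$ alone, as the row index we get $V_{(1)}$ and $V_{(2)}$.
\end{itemize}
Thus $\sum s_j^2=\sum t_j^2=\omega^2$, and Lemma~\ref{alg} shows that $|t_j|\le s_1$. Put $\delta=\max\{\|V\|_\op,\|V_{(1)}\|_\op,\|V_{(2)}\|_\op\}$. Our condition on the design is
\begin{equation}\tag{C}
N\to\infty,\qquad \omega=O(1),\qquad \delta\to0 .
\end{equation}
The bound on $\omega$ makes the alternative local. The condition on $\delta$ says that no single eigenvector, row direction or column direction carries a fixed share of the information. We assume no limiting structure for $V$ and no lower bound on its eigenvalues.

\subsection{Asymptotic power}

Put $\mu_1=\omega^2$ and, for $k\ge2$,
\[
\mu_k=\sum_j(s_j^{2k}+t_j^{2k}),\qquad v_k=\frac{r^{2-2k}\mu_k}{2k}.
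\]
Only the first term depends on the setting:
\[
v_1=\begin{cases}
\frac12\omega^2&\text{in (N1)},\\[2pt]
\frac12\{\omega^2-(\tr K)^2/N\}&\text{in (N2)},\\[2pt]
\frac12\sum_{i\ne j}K_{ij}^2+\frac14\sum_i\kappa_i^2K_{ii}^2&\text{in (L)}.
\end{cases}
\]
The sum $v=\sum_{k\ge1}v_k\in[0,\infty]$ equals (\ref{v}). Our main result follows.

\begin{thm}\label{main}
Assume (C). In each of (N1), (N2) and (L),
\[
\beta_n=\Phi(\sqrt v-z_{1-\alpha})+o(1).
\]
In particular, $\beta_n\to1$ if and only if $\liminf s_1\ge r$.
\end{thm}

The threshold can also be found with no condition on $\delta$. Let $s_1^{[J]}$ be the smallest value of $s_1$ among the designs $(\Pi_1H_i\Pi_2)_{i\le N}$, where $\Pi_1$ and $\Pi_2$ are orthogonal projections that each remove at most $J$ dimensions.

\begin{thm}\label{all}
Consider (N1) or (N2) with standard normal $A$ and $B$, and any sequence of designs with $N\to\infty$ and $\omega=O(1)$. Tests whose two error probabilities tend to zero exist if and only if $\liminf_n s_1^{[J]}\ge r$ for every fixed $J$.
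\end{thm}

\begin{rmk}
The plan of matching a second moment with the contributions of cycles is due to Janson (1995), and Banerjee and Ma (2018) use it for spiked matrices in white noise. Restricting the prior to a good event is also a known device (Perry \emph{et al.}, 2018). For a general design there is no array of independent entries in which to count cycles. We let cycles run through subjects instead, and classify the contractions of $V$ that survive (Lemma~\ref{diag}). This classification produces the two spectra in (\ref{v}).
\end{rmk}

\section{Attaining the Envelope}

\subsection{The cycle-based test statistic}

Let $C_1=y^TKy-\tr K$, which is the centered variance component statistic. For $k\ge2$ let
\[
C_k=\sum_{i_1,\dots,i_{2k}\ {\rm distinct}}y_{i_1}\cdots y_{i_{2k}}\,
\tr(H_{i_1}H_{i_2}^T\cdots H_{i_{2k-1}}H_{i_{2k}}^T).
\]
We combine these statistics by addition:
\[
T_D=\sum_{k=1}^DU_k,\qquad U_k=\frac{r^{1-k}}{2k}C_k .
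\]
In (N2), replace $y$ by $\widehat y=\sqrt N y/\|y\|$, which does not involve $\sigma$. Like any point-optimal test, $T_D$ uses the rank and the standardized effect size at which power is sought. It requires no low-rank fit, and for fixed $D$ it is computable in polynomial time.

\begin{thm}\label{test}
Assume (C), fix $D\ge1$, and suppose that $v_{(D)}=v_1+\dots+v_D$ is bounded away from zero. In each setting, the exact size-$\alpha$ test that rejects for large $T_D$ has power $\Phi(\sqrt{v_{(D)}}-z_{1-\alpha})+o(1)$. For every $\epsilon>0$ there is a $D$, depending only on $\epsilon$, $\alpha$, $r$ and the bound on $\omega$, for which this is at least $\beta_n-\epsilon-o(1)$.
\end{thm}

\subsection{Calculation of p-values}

The null law of $T_D$ has no unknown parameter, so the following p-value is valid for every $n$.

\medskip\hrule\smallskip\noindent\textbf{Monte Carlo test}\smallskip\hrule
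\begin{enumerate}
\item Draw $n_0$ null responses: $N(0,I_N)$ vectors in (N1) and (N2), and standardized Bernoulli$(\pi_i)$ variables in (L). Compute $T_D$ for each.
\item If $n_1$ of these values are at least the observed one, report $(n_1+1)/(n_0+1)$.
\end{enumerate}
\hrule

\section{Comparison with the Variance Component Test}

\subsection{The largest possible gain}

\begin{cor}\label{gain}
Assume (C), with $v_1$ bounded away from zero.
\begin{itemize}
\item[(a)] In each setting, the variance component test has power $\beta_n+o(1)$ if and only if $s_1\to0$.
\item[(b)] In (N1), if $\limsup\omega<r$, then $v\le-\frac{r^2}{2}\log(1-\omega^2/r^2)+o(1)$. Equality holds when $V$ is a Kronecker product.
\end{itemize}
\end{cor}

Fix a target power $\beta\in(\alpha,1)$ in (N1), and put $x=2(z_{1-\alpha}+z_\beta)^2/r^2$. In the limit, the variance component test needs $\omega^2=r^2x$, and by (b) every test needs $\omega^2\ge r^2(1-e^{-x})$. Define efficiency as the ratio of the required values of $\tau^2$. Since $\omega\propto\tau^2$, the smallest efficiency of the variance component test under (C) is
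\[
\{(1-e^{-x})/x\}^{1/2}=1-\frac{(z_{1-\alpha}+z_\beta)^2}{2r^2}+O(r^{-4}).
\]
For $\alpha=0.05$ and $\beta=0.8$ this gives the following values.
\begin{center}
\begin{tabular}{lccccc}
\hline
Rank $r$&1&2&3&5&10\\
Smallest efficiency&0.28&0.56&0.74&0.89&0.97\\
\hline
\end{tabular}
\end{center}
The gain that Hung and Jou (2016) sought can thus be substantial at the ranks $2$ and $3$ that they fit, and it decays like $r^{-2}$.

\subsection{Examples}

\noindent\textbf{Separable information.} If $V=V_2\otimes V_1$, then $s_1=\omega$ and $\delta/\omega=\max_l\|V_l\|_\op/\|V_l\|_F$. Also $\widetilde V=V$, so the $t_j$ contribute $o(1)$. The threshold is $\omega=r$, whatever the correlations. At this point, with $r=1$ and $\alpha=0.05$ in (N1), the best test has limiting power $1$ and the variance component test has limiting power $0.17$.

\medskip\noindent\textbf{Stratified interactions.} Let $V=\sum_{h=1}^{h_0}V_{2h}\otimes V_{1h}$. The expected information for $M=GE^T$ has this form when $G$ and $E$ are centered and independent within each of $h_0$ strata. Again $\widetilde V=V$. The nonzero $s_j^2$ are the nonzero eigenvalues of $\Gamma_1\Gamma_2$, where $\Gamma_l=(\tr(V_{lh}V_{lh'}))_{h,h'}$. For orthogonal strata of equal strength, the threshold rises to $\omega=r\sqrt{h_0}$.

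\medskip\noindent\textbf{Symmetric covariates.} Let $p=q\to\infty$, and let $V$ be a multiple of the projection onto symmetric matrices. Then $s_1=t_1\sim\omega/\sqrt2$ and the other values are negligible. The partial transpose supplies half of $v-v_1$.

\medskip\noindent\textbf{Gaussian covariates.} In the normal model, let the $M_i$ have independent standard normal entries, with $p\asymp q\to\infty$ and $N/p\to\infty$. Write $c=\tau^2/\sigma^2$. Standard Wishart estimates give $\omega^2\sim c^2Npq(N+pq)$ and $\delta\le\sqrt{p+q}\,\|V\|_\op=o_P(\omega)$. The Hanson--Wright inequality and a net argument bound $\|R-ER\|_\op$ and $\|\widetilde V-E\widetilde V\|_\op$ by $O_P\{c(p\sqrt N+p^2)\}=o_P(\omega)$. Since $ER=cN\vec(I_p)\vec(I_q)^T$ and $E\widetilde V=cNI$, only $s_1$ matters, and
\[
s_1^2/\omega^2=N/(N+pq)+o_P(1).
\]
With known $\sigma$, low rank therefore brings no gain when $N\ll pq$. When $N\gtrsim pq$, there is a sharp threshold at $N\sqrt{pq}\,\tau^2/\sigma^2=r$, for known or unknown $\sigma$.

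\section{Conclusion}

The value of a low-rank assumption for testing is governed by how much of the information matrix a Kronecker product can capture. Formula (\ref{v}) measures this value exactly, and the statistics $C_2,C_3,\dots$ collect what the variance component test misses.

The results concern average power under (\ref{alt}). They do not cover sparse effects, or logistic regression with estimated null probabilities. In (N2), the condition $\omega=O(1)$ limits the explained fraction of variance to $O(N^{-1/2})$, and stronger effects remain to be studied when $N\ll pq$. The proofs use that $\zeta$ is bilinear in its factors, so covariate tensors of order three or more need a different argument.

\begin{center}{\large REFERENCES}\end{center}
\begin{description}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
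\item Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.
\item Carpentier, A. and Nickl, R. (2015). On signal detection and confidence sets for low rank inference problems. arXiv:1507.03829.
\item De, D. and Kunisky, D. (2025). Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.
\item El Alaoui, A. and Jordan, M. I. (2018). Detection limits in the high-dimensional spiked rectangular model. \emph{Conference on Learning Theory}.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1893--1901.
\item Guionnet, A., Ko, J., Krzakala, F., and Zdeborov\'a, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.
\item Hung, H. and Jou, Z.-Y. (2016). A low-rank based estimation-testing procedure for matrix-covariate regression. arXiv:1607.02957.
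\item Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4, 369--405.
\item Lin, X. (1997). Variance component testing in generalised linear models with random effects. \emph{Biometrika} 84, 309--326.
\item Lin, X., Lee, S., Christiani, D. C., and Lin, X. (2013). Test for interactions between a genetic marker set and environment in generalized linear models. \emph{Biostatistics} 14, 667--681.
\item Mergny, P., Ko, J., and Krzakala, F. (2024). Spectral phase transition and optimal PCA in block-structured spiked models. arXiv:2403.03695.
\item Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.
\item Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.
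\item Onatski, A., Moreira, M. J., and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. \emph{Ann. Statist.} 42, 225--254.
\item Peccati, G. and Tudor, C. A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. \emph{S\'eminaire de Probabilit\'es} XXXVIII, 247--262.
\item Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2416--2451.
\item Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.
\item Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}, 293--314. Kluwer.
\end{description}

\appendix
\section{Appendix: Proofs}

Throughout, $\omega\le\bar\omega$ with $\bar\omega\ge1$. Implied constants depend only on $\bar\omega$, $r$, the orders of the tensors involved, and the bounds on $\pi_i$. For a tensor $f$, $\|f\|$ is its Euclidean norm. If $f$ is symmetric of order $m$, then $f[x^j]$ is its contraction with $j$ copies of $x$. We write $\rho(f)$ for the largest operator norm of $f$ viewed as an $N^j\times N^{m-j}$ matrix, $0<j<m$.

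Put $u_i=\langle H_i,\zeta\rangle$, so that $Euu^T=K$. Let
\[
S(x)=\sum_ix_iH_i,\qquad c_k(x)=\tr[\{S(x)S(x)^T\}^k]=f_k[x^{2k}],
\]
where $f_k$ is the symmetrization of $g_k(i_1,\dots,i_{2k})=\tr(H_{i_1}H_{i_2}^T\cdots H_{i_{2k}}^T)$. Let $f_k^\circ$ be $f_k$ with all entries that have a repeated index set to zero. Then $C_k=f_k^\circ[y^{2k}]$ for $k\ge2$. Identifying matrices with their vectorizations, $S(u)=V\zeta$.

\subsection{Contractions of the information matrix}

\begin{lem}\label{alg}
$s_1$ is the maximum of $\tr\{V(Q\otimes P)\}=\sum_i\tr(PH_iQH_i^T)$ over positive semidefinite $P,Q$ of unit Frobenius norm. Hence $s_1$ is monotone in $V$. Also $|t_j|\le s_1$, so $\mu_k\le2\omega^2s_1^{2k-2}$.
\end{lem}

\begin{proof}
By definition, $s_1$ is the maximum of $\sum_i\tr(P^TH_iQH_i^T)$ over all $P,Q$ of unit norm. By the singular value decomposition, write $P=P_1P_2^T$ and $Q=Q_1Q_2^T$, where each $P_lP_l^T$ and $Q_lQ_l^T$ has unit norm. The sum equals $\sum_i\langle P_1^TH_iQ_1,P_2^TH_iQ_2\rangle$, and Cauchy--Schwarz gives the first claim. For a unit $p\times q$ matrix $F=F_1F_2^T$ factored in the same way, the quadratic form of $\widetilde V$ is $\sum_i\tr\{(F_1^TH_iF_2)^2\}$. Its absolute value is at most $\sum_i\|F_1^TH_iF_2\|_F^2\le s_1$.
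\end{proof}

Consider a product of tensors $F_x$ in which each index occurs in at least two factors, and at most once in each. Then
\begin{equation}\label{finner}
\sum_{\rm all\ indices}\ \prod_x|F_x|\le\prod_x\|F_x\| .
\end{equation}
This form of Finner's (1992) inequality follows by summing out one index at a time with Cauchy--Schwarz.

We draw $g_k$ as a \emph{cycle} with $2k$ nodes, one for each $H$. Its edges are the shared matrix indices, which alternate between row type and column type. For $k=1$ the two nodes are joined by two edges. A \emph{diagram} is a set of disjoint cycles with a perfect matching of their nodes, in which no two nodes of one cycle are matched. Its \emph{value} is the product of the cycle tensors, summed over the subject indices with matched indices set equal. The value is multiplicative over connected components.

\begin{lem}\label{diag}
Every diagram has value $O(1)$. A connected diagram has value $O(\delta)$, unless it has exactly two cycles and the matching is a graph isomorphism between them. In that case, let $2k$ be their length. The value is $\omega^2$ if $k=1$. If $k\ge2$, it is $\sum s_j^{2k}$ when the matching preserves edge types and $\sum t_j^{2k}$ when it exchanges them.
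\end{lem}

\begin{proof}
Summing over a subject index turns a matched pair of nodes into one copy of $V$. Each edge joins two different copies, so (\ref{finner}) gives the first claim.

Let $x,z$ be adjacent nodes with partners $x',z'$, and let $e(\cdot,\cdot)$ count edges. Neither $x'$ nor $z'$ lies in the cycle of $x$ and $z$. The two copies of $V$ therefore share exactly $e(x,z)+e(x',z')$ indices. Suppose that $e(x,z)\ne e(x',z')$. Then they share one index, three indices, or just the two indices of $x$. Summing over the shared indices multiplies a matrix of operator norm at most $\delta$ by one of Frobenius norm $\omega$. The result has norm at most $\delta\omega$, and (\ref{finner}) bounds the value by $O(\delta)$.

If there is no such pair, the matching preserves adjacency with multiplicity, so it maps each cycle isomorphically onto another. A connected diagram then has two cycles. For $k=1$ the value is $\tr K^2$. For $k\ge2$, edge types alternate, so they are all preserved or all exchanged. In the first case each copy of $V$ shares $(a,a')$ with one neighbor and $(b,b')$ with the other, which gives $\tr\{(RR^T)^k\}$. In the second it shares $(a,b')$ and $(a',b)$, which gives $\tr(\widetilde V^{2k})$.
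\end{proof}

\begin{lem}\label{mom}
For fixed $k$ and $m$:
\begin{itemize}
\item[(a)] $(2k)!\|f_k\|^2=2k\mu_k+O(\delta)$ and $\rho(f_k)^4=O(\delta)$. If $k\ge2$, then $\|f_k-f_k^\circ\|^2=O(\delta)$.
\item[(b)] $\|Eu^{\otimes m}\|=O(1)$.
\item[(c)] $E\{c_k(u)-r^{1-k}\mu_k\}^2=O(\delta^{1/2})$.
\item[(d)] $\var(u^TQu)=O(\delta^{1/4})\|Q\|_F^2$ for every symmetric $Q$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The number $(2k)!\|f_k\|^2$ is the sum of the values of all matchings between two cycles of length $2k$. For $k\ge2$ there are $2k$ isomorphisms of each kind, and for $k=1$ there are two in all. This proves the first claim. If $F$ is a matrix form of $f_k$, then $\|F\|_\op^4\le\tr\{(FF^T)^2\}$. The right side is an average of connected diagrams with four cycles, so it is $O(\delta)$.

For the third claim, restrict $g_k$ to the entries where two given indices agree. The squared norm of this restriction is a sum, over their common value $i$, of a contraction of four copies of $H_i$ and $2k-2$ copies of $V$. Since $k\ge2$, some copy of $V$ shares exactly one index with a copy of $H_i$. Contract these two first. By (\ref{finner}), the total is at most $\delta\omega^{2k-3}\sum_iK_{ii}^2=O(\delta)$. Summing over pairs of positions and symmetrizing proves the claim.

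(b)--(d) First let $A$ and $B$ be normal. By Wick's formula, $Eu^{\otimes m}$ is a sum over one pairing of the row indices and one of the column indices. Two such pairings form a system of cycles, and a cycle of length $2k$ has weight $r^{1-k}$. Thus $\|Eu^{\otimes m}\|^2$ is a finite weighted sum of diagrams, which proves (b).

The moments $Ec_k(u)=\langle g_k,Eu^{\otimes2k}\rangle$ and $Ec_k(u)^2=\langle g_k\otimes g_k,Eu^{\otimes4k}\rangle$ are also such sums. Up to $O(\delta)$, a system contributes only if it reproduces each given cycle, with types preserved or exchanged. The moments are therefore $r^{1-k}\mu_k+O(\delta)$ and $(r^{1-k}\mu_k)^2+O(\delta)$, which proves (c). For $m=4$, the expansion gives
\[
\var(u^TQu)=2\tr(QKQK)+\tfrac6r\langle f_2,Q\otimes Q\rangle\le\{2\delta^2+6\rho(f_2)\}\|Q\|_F^2 .
\]

For general $A$ and $B$, expand their moments in cumulants, which are bounded at each order. This adds finitely many terms to $Eu^{\otimes m}$. They come from partitions of the row and column indices with no singleton and with some block of size $l\ge3$. The squared norm of such a term is a sum of products of $m$ copies of $V$ with bounded weights, in which one index occurs in $l$ copies. Fix that index and apply (\ref{finner}) to the others. The corresponding slices of $V$ have norms at most $\delta$, and their squared norms add up to $\omega^2$. The sum is thus $O(\delta^{l-2})$. Hence $Eu^{\otimes m}$ is within $O(\delta^{1/2})$ in norm of its value for normal factors, and (b)--(d) carry over.
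\end{proof}

\subsection{Limit law of the cycle statistics}

Assume (C) in this subsection and the next two. It suffices to prove each limit along a further subsequence of any given subsequence. We may therefore assume that $s_1$, all $\mu_k$ and $v_k$, and the other bounded scalar sequences below converge. We use the same symbols for their limits.

We use two published results. First, a vector of multiple Wiener integrals of fixed orders is asymptotically normal if its covariance converges and the nontrivial contractions of each kernel with itself tend to zero (Nualart and Peccati, 2005; Peccati and Tudor, 2005). For a kernel $f$, these contractions have norm at most $\rho(f)\|f\|$. Second, take a multilinear polynomial of bounded degree and variance in independent, standardized, uniformly bounded variables. If its largest influence tends to zero, it has the same limit law as with standard normal variables (Mossel, O'Donnell, and Oleszkiewicz, 2010). The influences of a form $f$ of degree at least two are $O\{\rho(f)^2\}$.

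\begin{lem}\label{clt}
In each setting, $U_1,\dots,U_D$ converge jointly to independent normal variables with variances $v_k$. Their limiting means are $0$ under $H_0$ and $v_k$ under $H_1$.
\end{lem}

\begin{proof}
Given $u$, write $y=\bar u+e$, where $\bar u=E(y\mid u)=u+d$ and $e$ has independent centered coordinates. In the normal model, $d=0$ and $e\sim N(0,I)$. In (L), Taylor's formula gives
\[
d_i=O(u_i^2),\qquad d_i=\tfrac12\kappa_iu_i^2+O(|u_i|^3),\qquad \var(e_i\mid u)=1+O(|u_i|).
\]
Lemma~\ref{mom}(b), applied to the single covariate $H_i/\|H_i\|_F$, gives $E|u_i|^m=O(K_{ii}^{m/2})$. Also $K_{ii}\le\delta$ and $\sum K_{ii}^2\le\omega^2$. Hence
\begin{equation}\label{small}
E\sum u_i^4=O(1),\qquad \|d\|=O_P(1),\qquad \max|u_i|^6\le\sum u_i^6=o_P(1).
\end{equation}

Let $f$ be symmetric of order $m\ge2$ and zero at repeated indices, with $\|f\|=O(1)$ and $\rho(f)\to0$. For $0<j<m$,
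\[
E\|f[u^j]\|^2\le\rho(f)\|f\|\,\|Eu^{\otimes2j}\|\to0,\qquad \|f[d]\|\le\rho(f)\|d\|=o_P(1).
\]
Each further contraction with $d$ multiplies a norm by at most $\|d\|$. So $\|f[\bar u^j]\|=o_P(1)$ for $0<j<m$, and $f[\bar u^m]=f[u^m]+o_P(1)$. In the binomial expansion of $f[y^m]$, the term with $j$ copies of $\bar u$ has conditional second moment $O(\|f[\bar u^j]\|^2)$. Therefore $f[y^m]=f[e^m]+f[u^m]+o_P(1)$.

Take $f=f_k^\circ$ with $k\ge2$. Since $E\{(f_k-f_k^\circ)[u^{2k}]\}^2\le\|f_k-f_k^\circ\|^2\|Eu^{\otimes4k}\|\to0$,
\begin{equation}\label{shift}
C_k=f_k^\circ[e^{2k}]+c_k(u)+o_P(1).
\end{equation}
By Lemma~\ref{mom}(a) and (c), $U_k$ is a noise term of limiting variance $v_k$, plus $v_k+o_P(1)$.

Now let $k=1$. In the normal model put $\bar k=\tr K/N\le\delta$, and let $Q$ be $K$ or $K-\bar kI$. Then $\|Q\|_\op\le\delta$, $\tr(QK)=\|Q\|_F^2$ and $\var(u^TQe)\le\delta\|Q\|_F^2$. By Lemma~\ref{mom}(d),
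\[
y^TQy-\tr Q=(e^TQe-\tr Q)+\|Q\|_F^2+o_P(1).
\]
The choice $Q=K$ covers (N1). In (N2), $C_1=\widehat y^T(K-\bar kI)\widehat y$, so all the statistics are homogeneous forms in $\widehat y$. Since $\|y\|^2/N\to1$ in probability, $\widehat y$ may be replaced by $y$.

In (L), $y_i^2=1+\kappa_iy_i$, so $C_1=f_1^\circ[y^2]+\sum\kappa_iK_{ii}y_i$. By Lemma~\ref{mom}(d), the first term is shifted by $\sum_{i\ne j}K_{ij}^2+o_P(1)$. The second is shifted by
\[
\sum\kappa_iK_{ii}\{u_i+\tfrac12\kappa_iu_i^2+O(|u_i|^3)\}=\tfrac12\sum\kappa_i^2K_{ii}^2+o_P(1),
\]
because the linear part has variance $O(\delta)$ and the remainder has mean $O(\delta^{1/2})$. Again $U_1$ has shift and limiting variance $v_1$.

It remains to treat the noise terms, conditionally on $u$. In (L), standardizing the $e_i$ changes the kernels by $o_P(1)$ in norm, by (\ref{small}). All influences tend to zero, including those of the linear form, so in any linear combination we may take $e$ standard normal. The noise terms are then Wiener integrals of different orders with vanishing contractions, and the limit follows. Under $H_0$ the same argument applies with $u=0$.
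\end{proof}

\subsection{The second moment}

Let $L_u$ be the likelihood ratio of $y$ given $u$ to the null law, and put $L=E_uL_u$. Write $E_0$ and $E_1$ for expectations under $H_0$ and $H_1$.

\begin{lem}\label{second}
In (N1) or (L), suppose that $\lim s_1<r$. There are sets $\Omega_n$ with $P(u\in\Omega_n)\to1$ such that $\widetilde L=E_u(1_{\Omega_n}L_u)$ satisfies $\limsup E_0\widetilde L^2\le e^v$.
\end{lem}

\begin{proof}
Let $a,b$ be columns of $A,B$, and let $w$ be standard normal. For any matrix $F$,
\[
Ee^{a^TFb}\le Ee^{\|Fb\|^2/2}=Ee^{w^TFb}\le Ee^{\|F^Tw\|^2/2}.
\]
The right side is $\det(I-FF^T)^{-1/2}$ if $\|F\|_\op<1$. Taking $F=S(x)/\sqrt r$ gives
\begin{equation}\label{mgf}
\log Ee^{\langle x,u\rangle}\le\Lambda(x):=\sum_{k\ge1}\frac{r^{1-k}}{2k}c_k(x).
\end{equation}

Fix $\theta>1$ with $\theta s_1<r$, and choose $b_0$ with $s_1^2/r^2<b_0<\theta^{-2}$. By Lemmas~\ref{alg} and \ref{mom}(c),
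\[
\|S(u)\|_\op^{2k}\le c_k(u)\le2\bar\omega^2(s_1^2/r)^{k-1}+o_P(1).
\]
Taking one large $k$ shows that $\|S(u)\|_\op^2\le rb_0$ with probability tending to one. On that event, $r^{1-k}c_k(u)\le b_0^{k-1}c_1(u)$ for all $k$. This controls the tail of the series, so
\[
\Lambda(\theta u)\to\lambda(\theta):=\sum_{k\ge1}\frac{\theta^{2k}r^{2-2k}\mu_k}{2k}\quad\text{in probability}.
\]
For a large fixed $J$, take $\theta=1+1/J$ and
\[
\Omega=\Big\{u:\ \Lambda(\theta u)\le\lambda(\theta)+1/J,\ \ \sum u_i^4\le J\Big\}.
\]
Then $\limsup P(u\notin\Omega)=O(1/J)$.

Let $u'$ be an independent copy of $u$, and define $\Xi$ by
\[
\log E_0(L_uL_{u'})=\langle u,u'\rangle+v_1-\omega^2/2+\Xi .
\]
In (N1), $\Xi=0$. In (L), $L_u=\prod(1+\bar u_iy_i)$, so by (\ref{small}) the left side equals
\[
\sum\log(1+\bar u_i\bar u_i')=\langle u,u'\rangle+\langle d,u'\rangle+\langle u,d'\rangle+\sum\Big(\frac{\kappa_i^2}4-\frac12\Big)u_i^2u_i'^2+o_P(1).
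\]
Given $u$, the variance of $\langle d,u'\rangle$ is at most $\delta\|d\|^2$, and $\langle u,d'\rangle$ is similar. Apply Lemma~\ref{mom}(d) to $u$ given $u'$, and then to $u'$. The last sum becomes $\sum(\kappa_i^2/4-1/2)K_{ii}^2+o_P(1)=v_1-\omega^2/2+o_P(1)$. Thus $\Xi=o_P(1)$.

On $\Omega\times\Omega$, the norms of $d$ and $d'$ are bounded, and $\log(1+x)\le x$ gives $\Xi\le\langle d,u'\rangle+\langle u,d'\rangle+O(J)$. For fixed $t$, we have $c_k(td)\le(t^2\delta\|d\|^2)^k$, so $\Lambda(td)\to0$ uniformly on $\Omega$. By (\ref{mgf}) and Cauchy--Schwarz, $E(1_{\Omega\times\Omega}e^{t\Xi})$ is eventually bounded for every $t>0$. Uniform integrability now gives $\limsup E(1_{\Omega\times\Omega}e^{(J+1)\Xi})\le1$.

Also $E(1_{\Omega\times\Omega}e^{\theta\langle u,u'\rangle})\le e^{\lambda(\theta)+1/J}$, by dropping the restriction on $u'$ and using (\ref{mgf}). H\"older's inequality with exponents $\theta$ and $J+1$ yields
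\[
\limsup E_0\{E_u(1_\Omega L_u)\}^2\le\exp\big[v_1-\omega^2/2+\{\lambda(\theta)+1/J\}/\theta\big].
\]
The right side tends to $e^v$ as $J\to\infty$. Let $J$ grow slowly with $n$.
\end{proof}

\subsection{Proofs of Theorems \ref{main} and \ref{test} and Corollary \ref{gain}}

The power formula for $T_D$ follows from Lemma~\ref{clt}. For the choice of $D$, take a small $\epsilon'>0$. If $s_1\le(1-\epsilon')r$, then $v-v_{(D)}\le\bar\omega^2\sum_{k>D}(1-\epsilon')^{2k-2}$ by Lemma~\ref{alg}. Otherwise $v_{(D)}\ge\sum_{k=2}^D(1-\epsilon')^{2k}/(2k)$. Choosing $\epsilon'$ and then $D$ makes $\Phi(\sqrt{v_{(D)}}-z_{1-\alpha})$ uniformly close to $\Phi(\sqrt v-z_{1-\alpha})$. Together with $\beta_n\ge\alpha$, this proves the lower bound on $\beta_n$. If $\lim s_1\ge r$, then $v\to\infty$ and nothing more is needed.

Suppose that $\lim s_1<r$, and consider (N1) or (L). Put $\chi(x)=\min\{e^{x-v_{(D)}/2},b\}$. Since $E_0|L-\widetilde L|\to0$,
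\[
E_0\{\widetilde L-\chi(T_D)\}^2=E_0\widetilde L^2-2E_1\chi(T_D)+E_0\chi(T_D)^2+o(1).
\]
Let $n\to\infty$ and then $b\to\infty$. By Lemmas~\ref{clt} and \ref{second}, the upper limit is at most $e^v-e^{v_{(D)}}$. Hence, under $H_0$,
\begin{equation}\label{lr}
L-\exp(T_D-v_{(D)}/2)\to0\quad\text{in probability, as $n\to\infty$ and then $D\to\infty$}.
\end{equation}
So $L$ converges in law to $\ell=e^{W-v/2}$, where $W\sim N(0,v)$. As $E_0L=E\ell=1$, $L$ is uniformly integrable. For every level-$\alpha$ test $\phi$ and every $c>0$,
\begin{equation}\label{np}
E_1\phi\le c\alpha+E_0(L-c)_+\to c\alpha+E(\ell-c)_+ .
\end{equation}
At $c=\exp(\sqrt v z_{1-\alpha}-v/2)$, the limit equals $\Phi(\sqrt v-z_{1-\alpha})$.

In (N2), let $E_0$ refer to the true $\sigma$. The test must also have level $\alpha$ when $y\sim N(0,(1+\bar k)I)$. The likelihood ratio of this law to $N(0,I)$ is
\[
L'=\exp\{U'-h/2+o_P(1)\},\qquad U'=\bar k(\|y\|^2-N)/2,\qquad h=N\bar k^2/2\le\omega^2/2 .
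\]
The statistic $U_1$ of (N1) is the sum of the uncorrelated terms $U'$ and $y^T(K-\bar kI)y/2$. Both kernels have operator norm at most $\delta$, so they and $U_2,\dots,U_D$ have independent normal limits. By (\ref{lr}), $(L,L')$ converges in law to $(\ell\ell',\ell')$. Here $\ell$ is defined with the $v$ of (N2), and $\ell'$ is independent of $\ell$ with mean one. Thus $E_1\phi\le c\alpha+E_0(L-cL')_+$, which has the limit in (\ref{np}). This proves both theorems.

Corollary~\ref{gain}(a) follows from
\[
s_1^4/(4r^2)\le v-v_1\le\omega^2\sum_{k\ge2}(s_1/r)^{2k-2}.
\]
For (b), apply Lemma~\ref{mom}(c) with rank one to the inequality $c_k(u)\le c_1(u)^k$. This gives $\mu_k\le\omega^{2k}+o(1)$. Sum over $k$, using Lemma~\ref{alg} and $s_1\le\omega$ for the tail. For a Kronecker product, $s_1=\omega$ gives the reverse inequality. \qed

\subsection{Proof of Theorem \ref{all}}

For $0<\epsilon<1$, split $V=V_++V_-$ into its spectral parts with eigenvalues above $\epsilon$ and at most $\epsilon$. The part $V_+$ has at most $J_\epsilon=\bar\omega^2/\epsilon^2$ eigenvalues $\lambda_j$, with unit eigenvectors $F_j\in\mathbb R^{p\times q}$. Note that
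\begin{equation}\label{unf}
\|x^TV_{(1)}\|^2=\|V(I_q\otimes x)\|_F^2=\|V_-(I_q\otimes x)\|_F^2+\sum_j\lambda_j^2\|F_j^Tx\|^2,
\end{equation}
and similarly for $V_{(2)}$.

\medskip\noindent\emph{Sufficiency.} Let $\Pi_l$ remove the left singular vectors of $V_{(l)}$ whose singular values exceed $\epsilon^2$. There are at most $\bar\omega^2/\epsilon^4$ of these. Put $\Pi=\Pi_2\otimes\Pi_1$. Let $X$ have rows $\vec(H_i)^T$, and let $P$ project onto the eigenvectors of $K=XX^T$ with eigenvalues at most $\epsilon$. The design $PX\Pi$ has information $V'=\Pi V_-\Pi$. We mark its quantities with primes.

By (\ref{unf}), $\delta'\le\epsilon$ and $\lambda_j\|\Pi_1F_j\|_\op\le\epsilon^2$. Hence
\[
s_1(\Pi V_+\Pi)\le\sum_j\lambda_j\|\Pi_1F_j\|_\op^2\le J_\epsilon\epsilon^3=\bar\omega^2\epsilon .
\]
If $\epsilon\to0$ slowly enough, the hypothesis therefore gives $\liminf s_1'\ge r$.

Use the statistic $T'=\sum_{k=2}^DU_k'$. In the normal model, the proof of (\ref{shift}) uses only Lemma~\ref{mom}(a) for the kernels and Lemma~\ref{mom}(b) for the signal, so it applies here. Scaling by $\|y\|$ in (N2) is harmless because $\bar k\le\omega/\sqrt N$. Thus $T'$ is an asymptotically normal noise term of variance $v'=\sum_{k=2}^Dv_k'$, plus $\Theta(\zeta)+o_P(1)$ under $H_1$, where
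\[
\Theta(\zeta)=\sum_{k=2}^D\frac{r^{1-k}}{2k}\|\Pi V_-\zeta\|_{2k}^{2k}
\]
and $\|\cdot\|_{2k}$ is the Schatten norm. The function $\Theta$ is even and convex. By Anderson's (1955) inequality, shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. Apply this given $B$ and $(I-\Pi_1)A$, and then given $A$ and $(I-\Pi_2)B$. It shows that $\Theta(\zeta)$ is stochastically at least $\Theta(\Pi\zeta)$, which is $v'+o_P(1)$ by Lemma~\ref{mom}(c).

Rejecting when $T'>v'/2$ thus gives error probabilities at most $\Phi(-\sqrt{v'}/2)+o(1)$. Since $\liminf v'\ge\sum_{k=2}^D1/(2k)$, it remains to let $D$ grow slowly.

\medskip\noindent\emph{Necessity.} Suppose that $s_1^{[J]}\le s_0$ along a subsequence, for some $J$ and $0<s_0<r$. It suffices to treat (N1). The smallest sum of error probabilities is $E_0\min(1,L)$, and we bound it away from zero.

Let $D_1$ and $D_2$ each multiply a subspace of bounded dimension by a fixed number in $(0,1)$, and fix its orthogonal complement. The law of $(D_1A,D_2B)$ has a bounded density with respect to that of $(A,B)$. The likelihood ratio for the design $(D_1H_iD_2)$ is therefore at most a constant times $L$, and we may pass to that design. Doing so does not increase $\omega$ or $s_1$.

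First shrink the directions that define $s_1^{[J]}$ by a small factor. After slightly increasing $s_0<r$, we may assume that $s_1\le s_0$. Next shrink by the factor $\epsilon$ the left singular directions of $V_{(1)}$ and $V_{(2)}$ whose singular values exceed $\epsilon$. For the resulting design, (\ref{unf}) and Lemma~\ref{alg} give $\delta(V_-)\le\bar\omega\epsilon$ and $s_1(V_-)\le s_0$.

Choose $s_0/r<\theta_0<\theta_1<1$. Lemmas~\ref{alg} and \ref{mom}(c) give
\[
E\|V_-\zeta\|_\op^{2k}\le2\bar\omega^2(s_0^2/r)^{k-1}+O(\epsilon^{1/4}).
\]
Fix $k$ large and then $\epsilon$ small, independently of $n$. By Markov's inequality, the event
\[
\mathcal E=\{\|V_-\zeta\|_\op\le\theta_0\sqrt r,\ \ \|V_-\zeta\|_F^2\le10\bar\omega^2\}
\]
has probability at least $0.8$. Given $B$, it is a symmetric convex set of values of $A$, and the $\langle F_j,\zeta\rangle$ are centered normal. Their conditional variances have mean one, so with probability at least $0.9$ they are all at most $10J_\epsilon$. Put $b=(\theta_1-\theta_0)/\bar\omega$, and let $\Omega$ be the part of $\mathcal E$ on which all $|\langle F_j,\zeta\rangle|\le b$. Symmetric convex sets are nonnegatively correlated under a centered Gaussian law (Royen, 2014). Applying this given $B$, we get
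\[
P(\Omega)\ge0.7\,P\{|N(0,10J_\epsilon)|\le b\}^{J_\epsilon}>0 .
\]

On $\Omega$ we have $\|V_+\zeta\|_F\le\theta_1-\theta_0$. Hence $\|S(u)\|_\op\le\theta_1\sqrt r$ and $\|S(u)\|_F=O(1)$, so $\Lambda(u)$ is bounded. By (\ref{mgf}), $\widetilde L=E_u(1_\Omega L_u)\le L$ has a bounded second moment under $H_0$, while its mean is $P(\Omega)$. The Paley--Zygmund inequality now bounds $E_0\min(1,L)$ away from zero. \qed

\end{document}
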